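# ONE QUANTIZER FOR ALL PRIORS: THE PRICE OF PRIOR-AGNOSTIC SENSORS IN STABLE SPECTRUM CARTOGRAPHY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Spectrum cartography (SC) reconstructs a radio map from a few sensors with the help of a prior, such as a deep generative model. In quantized SC, the quantizer is built into the sensors, while the prior sits at the fusion center and may be replaced. This work determines the cost of the sensors not knowing the prior. We assume uniformly random sensor locations, noiseless readings, and unlimited computation. The benchmark is any protocol, possibly interactive and tailored to the prior, that is *stable*: its normalized log-domain mean squared error is at most $\varepsilon^2+A\nu^2$ on every map at distance $\nu$ from the prior. For fixed $A$, one non-interactive quantizer matches every such protocol, for every prior, within a factor $\exp(O(\sqrt{\log(1/\varepsilon)}))$ in sensors, bits, and error. For fixed $A\ge1200$, a factor $\exp(\Omega(\sqrt{\log(1/\varepsilon)}))$ is unavoidable in the worst case over priors and dimensions. For closed convex priors, a polylogarithmic factor in total bits and error suffices. For priors with $R$ emitters and $K$ frequency bins, any stable full-precision method is matched within a factor $O(A)$ using $O(R\log(R/\varepsilon)\log(1/\varepsilon))$ bits per sensor and $K/\varepsilon^2$ extra sensors.

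**Index Terms**— Radio maps, spectrum cartography, universal quantization, model mismatch, distributed estimation.

## 1. INTRODUCTION

Spectrum cartography estimates received power over space and frequency from sparsely placed sensors. The problem is underdetermined without a prior. Priors with recovery guarantees include low-rank tensors [3], deep generators [4], and diffusion models [5].

Timilsina, Shrestha, and Fu [1, 2] brought such guarantees to quantized feedback with unknown emitter spectra. They apply a dithered scalar quantizer to each frequency bin. They then bound the error of maximum likelihood estimation by a sampling term plus a model mismatch term.

This leaves open how much better another quantizer could do. A sensor that knew the prior could report only the features that predict the rest of the map, and could react to other sensors' reports. But such a sensor would need reprogramming whenever the prior changed. Can one fixed quantizer compete with all of these designs at once?

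In this work, we answer this question for protocols that are stable under model mismatch, in the setting of Section 2.

- One multiscale quantizer simulates every stable protocol for every prior, with subpolynomial overhead when the mismatch factor $A$ is fixed (Theorem 1).
- No prior-agnostic scheme, even an interactive one, does substantially better (Theorem 2). For fixed $A\ge1200$, the worst-case overhead is $\exp(\Theta(\sqrt{\log(1/\varepsilon)}))$ (Corollary 1).
- This growth requires a nonconvex prior. For closed convex priors and fixed $A$, the overhead in total bits and error is polylogarithmic (Theorem 3).
- For $R$-emitter priors, including that of [1], about $R$ bits per sensor replace full-precision feedback, up to logarithms and $K/\varepsilon^2$ extra sensors (Theorem 4).

The results are information-theoretic. Our fusion rules are not computationally efficient, and the constants are not optimized.

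## 2. PROBLEM STATEMENT AND BACKGROUND

Let $\mathcal G=[I]\times[J]$ be the spatial grid and $\underline X\in[0,\alpha]^{I\times J\times K}$ the radio map. As in [1], we work in the log domain with an offset $a>0$. Assume $\alpha\ge2a$, so that $\Lambda=\ln(1+\alpha/a)\ge1$, and put
$$f(x)=\Lambda^{-1}\ln\big(1+\underline X(x,:)/a\big)\in[0,1]^K. \tag{1}$$
From now on, a *map* is any function $\mathcal G\to[0,1]^K$, and $f(x)$ is its *fiber* at $x$.

For vectors, let $\langle u,v\rangle=u^\top v/K$ and $|v|^2=\langle v,v\rangle$. For functions on $\mathcal G$, with $x$ uniform, let $\langle f,g\rangle=\mathbb E_x\langle f(x),g(x)\rangle$ and $\|f\|^2=\langle f,f\rangle$. We also use the truncated distance
$$d_\Delta(f,g)^2=\mathbb E_x\min\{|f(x)-g(x)|^2,\Delta^2\}.$$
For maps, $d_1(f,g)=\|f-g\|$.

A *prior* is any nonempty set $\mathcal F$ of maps, and the *mismatch* of $f$ is $\nu=\inf_{g\in\mathcal F}\|f-g\|$. The prior is an *$R$-emitter prior* if each member arises through (1) from a tensor
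$$\underline X=\sum_{r=1}^RS_r\circ c_r,\qquad S_r\ge0,\quad c_r\ge0. \tag{2}$$
The deep prior of [1] is an example, with the spatial loss fields $S_r$ produced by a nonnegative generator.

### 2.1. Tailored Protocols

There are $N$ sensors at independent uniform locations $x_1,\dots,x_N\in\mathcal G$. Sensor $i$ reads $f(x_i)$. The locations and a random string are public.

In an *$(N,B)$-scheme*, bits are written one at a time on a common board. The public data and the board determine who writes next and when to stop. Each bit may also depend on the writer's fiber. No sensor is called more than $B$ times, whatever is written. This model covers vector quantization, exchanges among sensors, and feedback from the fusion center.

A *protocol* $\Pi$ is a scheme together with a fusion rule, which turns the board and the public data into a map $\Pi(f)$. We write $B=\infty$ when the fusion rule sees the fibers themselves.

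**Definition 1.** Let $A\ge1$ and $0<\varepsilon\le1/2$. A protocol $\Pi$ is *$(A,\varepsilon)$-stable* for $\mathcal F$ if
$$\mathbb E\|\Pi(f)-f\|^2\le A\nu^2+\varepsilon^2\quad\text{for every map }f.$$

This is a form of instance optimality [6]. It suits learned priors, which are not expected to contain the true map exactly.

A *tailored* protocol may depend on $\mathcal F$ in any way. A *prior-agnostic* scheme is fixed before $\mathcal F$ is chosen, so only its fusion rule may depend on $\mathcal F$.

### 2.2. Earlier Work on Quantizer Design

The works [1, 2, 7] study particular quantizers for SC, without comparing them to all other protocols.

The closest precursor is Boufounos's universal quantizer [8]. It is periodic and model-independent, and its performance is governed by the entropy of the signal model. There, each bit is computed from a projection of the *whole* signal. In SC, a bit sees only one location, so a large error on a small region affects few bits. An entropy argument then costs a factor of about $\varepsilon^{-2}$, which is the case $T=1$ of Theorem 1.

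Non-interactive quantizers are known to be rate-optimal for some specific problems, such as one-bit mean estimation [9, 10]. Quantizers that adapt to the unknown quality of side information appear in [11]. A price of universality with respect to the distortion metric is studied in [12]. We know of no earlier result for SC that competes with all stable protocols over all priors.

## 3. PROPOSED APPROACH

Throughout, let
$$\rho=4/\varepsilon^2,\quad L_0=\lceil\log_2(1/\varepsilon)\rceil,\quad L=2L_0+1,\quad \beta=\nu^2+\varepsilon^2.$$

### 3.1. Multiscale Periodic Quantization

Let $\mathcal D=\{2^l:l\in\mathbb Z,\ |l|\le L_0\}$, a set of $L$ scales. For each bit, independently draw $\Delta$ uniformly from $\mathcal D$, $w\sim\mathcal N(0,I_K/K)$, $\vartheta\sim U[0,2\pi)$, and $U\sim U[-1,1]$. A sensor with fiber $y$ sends
$$Y=\operatorname{sign}(\phi(y)+U),\qquad \phi(y)=\cos(w^\top y/\Delta+\vartheta). \tag{3}$$
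The draws for all bits of a sensor form its public *seed*. At a single scale, (3) is the binary code of Raginsky and Lazebnik [13]. The quantizer depends only on $K$ and $\varepsilon$.

Averaging over $U$ turns $Y$ into $\phi(y)$. Fix $v,\theta\in\mathbb R^K$ and put $k=e^{-|y-v|^2/(2\Delta^2)}$. Averaging over $\vartheta$ and then $w$ gives, conditionally on $\Delta$,
$$\mathbb E(\phi(y)-\phi(v))^2=1-k,\qquad \mathbb E[2Y\phi(v)]=k, \tag{4}$$
$$\mathbb E\big[-2\Delta\,Y\sin(w^\top v/\Delta+\vartheta)\,w^\top\theta\big]=k\,\langle\theta,y-v\rangle. \tag{5}$$
The last identity uses Gaussian integration by parts.

### 3.2. Algorithm Design

Suppose $N'$ sensors each send $B'$ bits of (3). The fusion center simulates a tailored $(N,B)$-protocol $\Pi$ using three operations.

**Decoded maps.** A *batch decoder* takes the locations, seeds, and bits of $n$ sensors and returns fibers $\hat y_1,\dots,\hat y_n\in[0,1]^K$, treating the sensors symmetrically. Fix $n-1$ of the sensors and give every grid point an independent seed. The *decoded map* $u$ is defined by $u(x)=\hat y_n$, where the $n$th sensor is placed at $x$ with that point's seed. The fusion center can evaluate $u$ only where it has a sensor.

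**Lists.** Suppose a map $u$ is known at $N$ random locations, and draw the random string of $\Pi$. For $W\subseteq[N]$ and $z\in\{0,1\}^{B|W|}$, run $\Pi$ as follows. Each sensor outside $W$ uses the fiber $u(x_i)$. Each sensor in $W$ writes the successive bits of its own block of $z$. Let $g_{W,z}$ be the output, and let $\mathcal L(u)$ be the indexed list of these maps. Assign the lengths
$$\ell(g_{W,z})=(B+L)|W|+N\varepsilon^2.$$
Since $2^{-L}\le\varepsilon^2$,
$$\sum_{g\in\mathcal L(u)}e^{-\ell(g)}\le e^{-N\varepsilon^2}(1+2^{-L})^N\le1. \tag{6}$$

**Fitting.** Given a list, a scale $\Delta\in\mathcal D$, and $n$ sensors, choose
$$\hat g\in\arg\min_g\ \sum_{b:\,\Delta_b=\Delta}\big(Y_b-\phi_b(g(x_b))\big)^2+4\ell(g), \tag{7}$$
breaking ties by list order. Here $b$ indexes bits and $x_b$ is the sender's location. Setting $\hat y_i=\hat g(x_i)$ gives a batch decoder.

> **Algorithm 1** (with $T\ge1$ stages)
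>
> 1. Set $n=\lfloor N'/(2T)\rfloor+1$, $p=\lceil L_0/T\rceil$, $\Delta_t=\min\{1,2^{pt-L_0}\}$, and $u_0\equiv0$.
> 2. For $t=0,\dots,T-1$:
>    - Evaluate $u_t$ at $N$ fresh sensors and form $\mathcal L(u_t)$.
>    - Using $n-1$ further fresh sensors, let $u_{t+1}$ be the decoded map of (7) with this list and scale $\Delta_{t+1}$.
> 3. Evaluate $u_T$ at $N$ fresh sensors and return $\hat f=\Pi(u_T)$.

Small errors in $u_t$ are absorbed by the stability of $\Pi$. Large errors affect few sensors, so the list can guess what those sensors would have written. As $\Delta_t$ grows, fewer guesses are needed.

### 3.3. Performance Characterization

**Theorem 1.** *Let $\mathcal F$ be any prior with an $(A,\varepsilon)$-stable $(N,B)$-protocol, $B<\infty$. Let $T\ge1$ be an integer, and suppose that*
$$N'\ge2(T+1)N,\qquad N'B'\ge32\,TL(B+L)N\,\frac{\rho^{1/T}}{A}. \tag{8}$$
*Then, for every map $f$, Algorithm 1 satisfies*
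$$\mathbb E\|\hat f-f\|^2\le10A\,(60A)^T(\nu^2+\varepsilon^2).$$

The proof uses three lemmas. The first is the classical leave-one-out argument (see [14]), and the second follows Barron's complexity regularization [15].

**Lemma 1.** *A decoded map $u$ satisfies*
$$\mathbb E\,d_\Delta(u,f)^2=\mathbb E\,\frac1n\sum_{i=1}^n\min\{|\hat y_i-f(x_i)|^2,\Delta^2\}.$$
*From $N$ fresh sensors, the fusion center obtains $u$ at $N$ i.i.d. uniform locations that are independent of $u$.*

*Proof.* The left side is the expectation of the $n$th summand, and the sensors are exchangeable.

For the second claim, give each visited point the seed of the first fresh sensor located there. Give the other points fictitious independent seeds. Conditionally on the locations, these seeds are i.i.d. with a fixed law. Hence $u$ is independent of the locations. ∎

**Lemma 2.** *Fix a list with $\sum_g e^{-\ell(g)}\le1$. For every member $g$, the decoded map $u$ of (7) satisfies*
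$$\mathbb E\,d_\Delta(u,f)^2\le4\|g-f\|^2+\frac{30L\Delta^2\,\ell(g)}{nB'}.$$

*Proof.* Condition on the $n$ locations. For one bit, let $D=\phi_b(g(x_b))-\phi_b(f(x_b))$ and $E=Y_b-\phi_b(f(x_b))$. The excess loss of $g$ over $f$ on this bit is
$$\xi=\mathbb 1_{\Delta_b=\Delta}(D^2-2DE).$$
Let $\Xi(g)$ be its sum over all bits. By (4),
$$V(g):=\mathbb E\,\Xi(g)=\frac{B'}L\sum_{i=1}^n\Big(1-e^{-|g(x_i)-f(x_i)|^2/(2\Delta^2)}\Big).$$

Given $(\Delta_b,w_b,\vartheta_b)$, the variable $E$ is centered and lies in an interval of length $2$. On the event $\Delta_b=\Delta$, Hoeffding's lemma bounds the conditional mean of $e^{-\xi/4}$ by $e^{-D^2/8}$. This is at most $1-D^2/11$, because $D^2\le4$. Independence of the bits gives $\mathbb Ee^{-\Xi(g)/4}\le e^{-V(g)/11}$. Hence
$$\mathbb E\sum_g e^{V(g)/11-\Xi(g)/4-\ell(g)}\le1.$$
Keep only the term $\hat g$, apply Jensen's inequality, and use the optimality of $\hat g$:
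$$\mathbb EV(\hat g)/11\le\mathbb E[\Xi(\hat g)/4+\ell(\hat g)]\le V(g)/4+\ell(g).$$
Finally, use $0.39\min\{z^2,1\}\le1-e^{-z^2/2}\le z^2/2$, average over the locations, and apply Lemma 1. ∎

**Lemma 3.** *Let $\Pi$ be $(A,\varepsilon)$-stable. Fix maps $u,f$ and $\Delta>0$, and put $d=d_\Delta(u,f)$. Let $W=\{i:|u(x_i)-f(x_i)|>\Delta\}$. Then $\mathbb E|W|\le Nd^2/\Delta^2$, and for a suitable random $z$, the member $g^*=g_{W,z}$ of $\mathcal L(u)$ satisfies*
$$\mathbb E\|g^*-f\|^2\le6Ad^2+4A\beta. \tag{9}$$
*For $\Delta=1$ we have $g^*=\Pi(u)$, and then (9) also holds when $B=\infty$.*

*Proof.* The bound on $|W|$ is Markov's inequality.

Let $\tilde f(x)=u(x)$ where $|u(x)-f(x)|\le\Delta$, and $\tilde f(x)=f(x)$ elsewhere. Then $\|\tilde f-f\|\le d$, so $\tilde f$ has mismatch at most $\nu+d$. Let $z$ contain the bits that the sensors in $W$ write when $\Pi$ runs on $\tilde f$, padded with zeros. Then $g_{W,z}=\Pi(\tilde f)$, and stability gives
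$$\mathbb E\|g^*-f\|^2\le2\big(A(\nu+d)^2+\varepsilon^2\big)+2d^2\le6Ad^2+4A\beta.$$
If $\Delta=1$, then $\tilde f=u$. ∎

*Proof of Theorem 1.* The algorithm uses $T(n-1)+(T+1)N\le N'$ sensors. Since $4^p\le4\rho^{1/T}$ and $n\ge N'/(2T)$, condition (8) gives
$$nB'\ge4\cdot4^pL(B+L)N/A.$$

Let $e_t=\mathbb E\,d_{\Delta_t}(u_t,f)^2$, so that $e_0\le\Delta_0^2\le\beta$. By Lemma 1, we may apply Lemma 3 conditionally on $u_t$. It yields $g^*\in\mathcal L(u_t)$ with
$$\mathbb E\|g^*-f\|^2\le6Ae_t+4A\beta,\qquad \mathbb E\ell(g^*)\le\frac{(B+L)Ne_t}{\Delta_t^2}+N\varepsilon^2.$$
The list and $g^*$ are independent of the sensors used in the next fit. Apply Lemma 2 conditionally on them, and use $\Delta_{t+1}\le\min\{1,2^p\Delta_t\}$:
$$e_{t+1}\le24Ae_t+16A\beta+7.5A(e_t+\varepsilon^2)\le32Ae_t+24A\beta.$$
By induction, $e_t\le(60A)^t\beta$. Since $\Delta_T=1$, Lemma 3 bounds the final error by $6Ae_T+4A\beta\le10A(60A)^T\beta$. ∎

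Theorem 1 assumes nothing about the geometry of the prior, and its overhead does not involve $I$, $J$, or $K$. For fixed $A$ and $T$, the sensor count and the error bound grow by constant factors, and the feedback grows by $\varepsilon^{-2/T}$ up to logarithms. The choice $B'=1$ is allowed, so the theorem also converts interactive multibit protocols into non-interactive one-bit protocols with more sensors.

## 4. TIGHTNESS AND SPECIAL PRIORS

### 4.1. A Matching Lower Bound

Both the budget $\rho^{1/T}/A$ and the exponential growth of the error in $T$ are essentially necessary.

**Theorem 2.** *Let $A\ge1200$, $0<\varepsilon\le1/2$, and let $T\ge1$ be an integer with $M:=\rho^{1/T}/((T+1)A)\ge1$. There exist $I,J,K,N$ with the following property. For every $(N',B')$-scheme with $N'B'\le MN$, there is a finite prior $\mathcal F$ such that:*

*(a) $\mathcal F$ has a non-interactive $(A,\varepsilon)$-stable $(N,1)$-protocol.*

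*(b) Every fusion rule for the given scheme, even one designed for $\mathcal F$, has*
$$\max_{f\in\mathcal F}\mathbb E\|\hat f-f\|^2\ge(A/600)^T\varepsilon^2/256.$$

*Proof.* We build a chain of regions that shrink in area and grow in energy. The fiber on each region determines the fiber on the next, through a function that only tailored sensors know.

**Construction.** Let $\mu=A/600\ge2$ and $m=\lceil512(T+1)M\rceil$, so that $\mu m\le\rho^{1/T}$. Take $I=2$ and $J=m^T$. For $0\le t\le T$, choose disjoint regions $\mathcal G_t$ of probability $\eta_t=m^{-t}/2$, and set
$$\delta_t^2=\frac{(\mu m)^t\varepsilon^2}4\le1,\qquad r_t^2=\eta_t\delta_t^2=\frac{\mu^t\varepsilon^2}8,\qquad H_t=\frac{m\eta_tN}{32}.$$
Let $N$ be a multiple of $64m^T$ so large that
$$Te^{-\eta_TN/16}\le\varepsilon^2/8,\qquad (T+1)2^{-H_T/4}\le1/4.$$

For large $K$, the Gilbert–Varshamov bound gives codes $\mathcal V_t\subset\{0,1\}^K$ of size $2^{H_t}$ and minimum Hamming distance at least $K/4$. Distinct words therefore satisfy $|v-v'|\ge1/2$.

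For $\mathbf v\in\prod_t\mathcal V_t$, let $f_{\mathbf v}$ equal $\delta_tv_t$ on $\mathcal G_t$ and zero outside the regions. Given functions $\sigma_t:\mathcal V_t\to\mathcal V_{t+1}$, define
$$\mathcal F_\sigma=\{f_{\mathbf v}:v_{t+1}=\sigma_t(v_t)\text{ for }0\le t<T\}.$$

**Part (a) holds for every $\sigma$.** A sensor in $\mathcal G_t$, $t<T$, rounds its fiber to the nearest $\delta_tv$ with $v\in\mathcal V_t$. It sends $\chi(\sigma_t(v))$, where $\chi:\mathcal V_{t+1}\to\{0,1\}$ is a public uniformly random function, independent across sensors. The fusion center chooses the word $\hat v_{t+1}$ that agrees with the most bits from $\mathcal G_t$. It outputs $\delta_t\hat v_t$ on $\mathcal G_t$ for $t\ge1$, and zero elsewhere.

Let $f$ be any map, with nearest member $f_{\mathbf v}\in\mathcal F_\sigma$. Call $t$ *clean* if $r_t^2\ge128\nu^2$. Rounding is correct wherever $|f(x)-\delta_tv_t|<\delta_t/4$. On a clean region it therefore fails on at most a fraction $16\nu^2/r_t^2\le1/8$.

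Fix a clean $t<T$ and a wrong word in $\mathcal V_{t+1}$. Let $G$ be its number of agreements minus that of $v_{t+1}$. A correctly rounding sensor in $\mathcal G_t$ adds $0$ or $-1$ to $G$, with equal probability. Any other sensor in $\mathcal G_t$ adds at most $1$. Thus
$$\mathbb P(G\ge0)\le\mathbb E2^G\le\big(1-\tfrac7{32}\eta_t+\tfrac18\eta_t\big)^N\le e^{-3\eta_tN/32}.$$
There are at most $2^{H_{t+1}}\le e^{\eta_tN/32}$ wrong words, so $\mathbb P(\hat v_{t+1}\ne v_{t+1})\le e^{-\eta_tN/16}$.

A wrong $\hat v_{t+1}$ costs at most $r_{t+1}^2\le1$. Since $\mu\ge2$, the sum of $r_{t+1}^2$ over unclean $t$ is at most $256\mu\nu^2$. Hence
$$\mathbb E\|\hat f-f\|^2\le2\nu^2+2\big(r_0^2+256\mu\nu^2+\varepsilon^2/8\big)\le A\nu^2+\varepsilon^2.$$

**Part (b) holds for some $\sigma$.** Choose any fusion rule for each $\sigma$. Draw the functions $\sigma_t$ and the word $v_0$ independently and uniformly, and let $f=f_{\mathbf v}$ be the resulting member of $\mathcal F_\sigma$.

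Let $b_t$ be $B'$ times the number of sensors in $\mathcal G_t$. Then $\mathbb Eb_t\le MN\eta_t=32MH_t/m$. By Markov's inequality, with probability at least $3/4$ we have $b_t\le H_t/4$ for all $t$. Fix such locations and the random string. The board $\pi$ is now a function of $\mathbf v$ alone.

Define hybrid laws $P_0,\dots,P_T$. Under $P_t$, the words $v_0,\dots,v_t$ are uniform and independent of each other and of $\sigma$, while $v_{i+1}=\sigma_i(v_i)$ for $i\ge t$. The true law is $P_0$.

To compare $P_t$ with $P_{t+1}$, we adapt the proof of the leftover hash lemma [16]. Condition on $v_0,\dots,v_{t-1}$ and on all $\sigma_i$ with $i\ne t$. Given $v_{t+1}=v'$, all fibers outside $\mathcal G_t$ are fixed. The board is then determined by the bits written from $\mathcal G_t$, so it takes at most $2^{b_t}$ values as $v_t$ varies.

Let $n_{v',\pi}$ count the words $v_t$ that produce $\pi$ when $v_{t+1}=v'$. Given $\sigma_t$, the probability of $(v',\pi)$ under $P_t$ is $2^{-H_t}$ times the number of these words with $\sigma_t(v_t)=v'$. Over the choice of $\sigma_t$, this number is $\mathrm{Bin}(n_{v',\pi},2^{-H_{t+1}})$. Under $P_{t+1}$ it is replaced by its mean. By Cauchy–Schwarz, the two laws of $(\sigma,\pi,v_T)$ therefore have total variation distance at most
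$$2^{-H_t}\sum_{v',\pi}\sqrt{n_{v',\pi}2^{-H_{t+1}}}\le2^{(H_{t+1}+b_t-H_t)/2}\le2^{-H_t/4}.$$
Here we used $\sum_\pi n_{v',\pi}=2^{H_t}$ and $H_{t+1}\le H_t/4$.

Under $P_T$, given $\sigma$ and the earlier words, the board takes at most $2^{b_T}$ values. A guess of $v_T$ is thus correct with probability at most $2^{b_T-H_T}\le2^{-H_T/4}$. Under the true law, including the discarded locations, any guess is correct with probability at most
$$1/4+(T+1)2^{-H_T/4}\le1/2.$$

Finally, guess $v_T$ by rounding the restriction of $\hat f$ to $\mathcal G_T$ to the nearest constant $\delta_Tv$. A wrong guess implies $\|\hat f-f\|\ge r_T/4$. The average risk is therefore at least $r_T^2/32=\mu^T\varepsilon^2/256$. Since the fusion rules were arbitrary, some $\sigma$ satisfies (b). ∎

To combine the two theorems, define the *price* $\Phi(A,\varepsilon)$ as the infimum of all $\Phi\ge1$ with the following property. For all $I,J,K,N$ and finite $B$, there is a prior-agnostic scheme with $N'\le\Phi N$ and $N'B'\le\Phi NB$. For every prior with an $(A,\varepsilon)$-stable $(N,B)$-protocol, this scheme has a fusion rule with mean squared error at most $\Phi\,(\nu^2+\varepsilon^2)$ on every map.

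**Corollary 1.** *For fixed $A\ge1200$, as $\varepsilon\to0$,*
$$(1-o(1))\sqrt{\ln(A/600)\ln\rho}\ \le\ \ln\Phi(A,\varepsilon)\ \le\ (1+o(1))\sqrt{\ln(60A)\ln\rho}.$$
*The upper bound holds for every fixed $A\ge1$.*

*Proof.* For the upper bound, apply Theorem 1 with
$$T=\Big\lceil\sqrt{\ln\rho/\ln(60A)}\,\Big\rceil,\quad N'=2(T+1)N,\quad B'=\lceil16L(B+L)\rho^{1/T}\rceil.$$
For the lower bound, take $T=\lfloor\sqrt{\ln\rho/\ln\mu}\rfloor$. Theorem 2 gives $\Phi\ge\min\{M,\mu^T/256\}$. In both cases, factors polynomial in $A$, $T$, and $L$ change $\ln\Phi$ by $O(\ln\ln\rho)$. ∎

The price thus exceeds every power of $\log(1/\varepsilon)$ but stays below every positive power of $1/\varepsilon$. The ratio of the two leading constants tends to $1$ as $A\to\infty$.

The hard maps obey (2) with $T+1$ emitters, but their prior couples the emitters' spectra. We do not claim the lower bound for the prior of [1], in which the spectra are chosen independently.

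### 4.2. Convex Priors

In Algorithm 1, each stage multiplies the error. Convexity allows a construction in which errors only add across scales. Here convexity refers to the log-domain maps (1).

**Theorem 3.** *There is an absolute constant $c_0$ with the following property. Let $\mathcal F$ be closed and convex, with an $(A,\varepsilon)$-stable $(N,B)$-protocol, $B<\infty$. If $N'\ge(AL)^{c_0}NB$ sensors each send one bit of (3), then some fusion rule satisfies*
$$\mathbb E\|\hat f-f\|^2\le(AL)^{c_0}(\nu^2+\varepsilon^2)\quad\text{for every map }f.$$

*Proof.* Let $\Gamma$ be the least power of two with $\Gamma\ge30L\sqrt A$, and let $\gamma=\Gamma^{-4}$. We may assume $\varepsilon\le\gamma/128$, since otherwise the bound is trivial for large $c_0$. Below, $C$ denotes absolute constants.

Fix $u\in\mathcal F$ and a power of two $r\in[\Gamma\varepsilon,1]$, and put $s=r/\Gamma\ge\varepsilon$. Consider the scales $\Delta=s,2s,4s,\dots,\Delta_*$, where $\Delta_*$ is the first one that is at least $\min\{1,2s\sqrt N\}$. There are at most $L$ of them, and $\Delta_*\le\min\{1,4s\sqrt N\}$. Set
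$$\mathcal F_\Delta=\{g\in\mathcal F:d_\Delta(g,u)\le s\},$$
so that $\mathcal F_s=\mathcal F$.

**Step 1: small nets.** Let $k_\Delta=2(B+L)Ns^2/\Delta^2$. For $g\in\mathcal F_\Delta$, Lemma 3 applied to the map $g$ gives
$$\mathbb E\|g^*-g\|^2\le10As^2,\qquad \mathbb E\ell(g^*)\le k_\Delta.$$
With probability at least $1/2$, therefore, $g$ is within $\sqrt{40A}\,s$ of a list member of length at most $4k_\Delta$. By (6), there are at most $e^{4k_\Delta}$ such members.

Take a subset of $\mathcal F_\Delta$ with pairwise distances above $13\sqrt A\,s$. Each list member is that close to at most one of its points, so the subset has at most $2e^{4k_\Delta}$ points. A maximal such subset is a $13\sqrt A\,s$-net $\mathcal N_\Delta$ of $\mathcal F_\Delta$.

At $\Delta=\Delta_*$, the set $W$ is empty with probability at least $3/4$. Thus each $g\in\mathcal F_{\Delta_*}$ satisfies $\|\Pi(u)-g\|^2\le50As^2$ with probability at least $3/4-1/5>1/2$. This also applies to $g=u$, and the two events intersect. Hence
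$$\|g-u\|\le15\sqrt A\,s\qquad\text{for all }g\in\mathcal F_{\Delta_*}. \tag{10}$$

**Step 2: test functions.** For $\Delta<\Delta_*$, let $\psi$ be the Huber function whose gradient with respect to $\langle\cdot,\cdot\rangle$ is $\operatorname{clip}(v)=v\min\{1,2\Delta/|v|\}$. For $c\in\mathcal N_\Delta$, define
$$c'=\arg\min_{g\in\mathcal F}\ \|g-c\|^2+2\Gamma^2\,\mathbb E_x\psi(g(x)-u(x)),\qquad\theta=\operatorname{clip}(c'-u).$$
Then $|\theta(x)|\le2\Delta$, $\|\theta\|=d_{2\Delta}(c',u)$, and $\langle\theta,c'-u\rangle\ge\|\theta\|^2$. Optimality over the convex set $\mathcal F$ gives $\langle c'-c+\Gamma^2\theta,g-c'\rangle\ge0$ for all $g\in\mathcal F$. Consequently,
$$\|g-c'\|^2+2\Gamma^2\|\theta\|^2\le\|g-c\|^2+2\Gamma^2\langle\theta,g-u\rangle. \tag{11}$$
Let $\Theta_\Delta$ consist of those $\theta$ with $\|\theta\|\le2r$, and let $\Theta=\bigcup_\Delta\Theta_\Delta$.

*Claim. If $g\in\mathcal F$, $\|g-u\|\le r$, and $\langle\theta,g-u\rangle\le\gamma r^2$ for all $\theta\in\Theta$, then $\|g-u\|\le r/2$.*

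We show by induction that $\operatorname{dist}(g,\mathcal F_{2^js})\le15j\sqrt A\,s$. This holds for $j=0$. At $\Delta=2^js<\Delta_*$, choose $c\in\mathcal N_\Delta$ with
$$\|g-c\|\le(15j+13)\sqrt A\,s\le r.$$
By (11), $2\Gamma^2\|\theta\|^2\le r^2+2\Gamma^2r\|\theta\|$. Hence $\|\theta\|\le2r$ and $\theta\in\Theta$. The right side of (11) is then at most $\|g-c\|^2+2s^2\le2r^2$. It follows that $\|\theta\|\le s$, so $c'\in\mathcal F_{2\Delta}$, and that $\|g-c'\|\le\|g-c\|+2s$. This completes the induction. Together with (10), it gives $\|g-u\|\le15L\sqrt A\,s\le r/2$.

**Step 3: estimating the tests.** Let $g$ be the projection of $f$ onto $\mathcal F$. Suppose that $\|g-u\|\le r$ and $\nu\le\gamma r/32$. For $\theta\in\Theta_\Delta$, put $\Delta'=128\Delta/\gamma$, which lies in $\mathcal D$. A fresh sensor at $x$, whose bit has scale $\Delta_b$, supplies
$$Z=-2L\Delta'\,\mathbb 1_{\Delta_b=\Delta'}\,Y\sin(w^\top u(x)/\Delta'+\vartheta)\,w^\top\theta(x).$$
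By (5), the inequality $1-e^{-z^2/2}\le z$, and $\|f-u\|\le2r$,
$$|\mathbb EZ-\langle\theta,g-u\rangle|\le\frac{2\Delta\|f-u\|^2}{\Delta'}+2r\nu\le\frac{\gamma r^2}8,\qquad\mathbb EZ^2\le16L\Delta'^2r^2.$$

For $\tau\ge1$, the median-of-means estimator has error at most $\eta$ with probability $1-e^{-\tau}$, given $C\tau\max\{1,\mathrm{Var}(Z)/\eta^2\}$ samples [17]. Take $\eta=\gamma r^2/8$ and $\tau=4k_\Delta+CL$. Since $\Delta\le4s\sqrt N$, we have $\tau\Delta^2\le C(B+L)Nr^2$. By a union bound, $CL(B+L)N/\gamma^4$ sensors estimate all the values $\langle\theta,g-u\rangle$, $\theta\in\Theta$, within $\gamma r^2/4$, except with probability $\varepsilon^6$.

**Step 4: descent.** Start with $r=1$ and any $u\in\mathcal F$. In each round, compute the estimates from fresh sensors.

- If some $\theta$ has estimate at least $\gamma r^2/2$, replace $u$ by the projection of $u+\gamma\theta/16$ onto $\mathcal F$.
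- Otherwise, halve $r$. Also halve $r$ after $64/\gamma^2$ updates at the same value.

Return $u$ once $r<\Gamma\varepsilon$. There are at most $65L/\gamma^2\le\varepsilon^{-4}$ rounds. So, except with probability $\varepsilon^2$, the estimates are accurate in every round where the hypotheses of Step 3 hold.

In such a round, an update has $\langle\theta,g-u\rangle\ge\gamma r^2/4$, and so lowers $\|g-u\|^2$ by at least $\gamma^2r^2/64$. With the Claim, this shows that the invariant $\|g-u\|\le r$ survives every round with $r\ge32\nu/\gamma$.

Let $r_*$ be the first value of $r$ below $\max\{32\nu/\gamma,\Gamma\varepsilon\}$. At that moment $\|g-u\|\le r_*$. Each later update moves $u$ by at most $\gamma r/8$, so the total later movement is at most $16r_*/\gamma$. Thus the output satisfies $\|f-u\|\le\nu+17r_*/\gamma$.

The mean squared error is at most $C\gamma^{-4}\beta$, and at most $CL^2(B+L)N/\gamma^6$ sensors are used. Both overheads are polynomial in $AL$. ∎

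### 4.3. Emitter Priors and Full-Precision Methods

We return to the problem that motivated [1], namely replacing real-valued feedback under the model (2).

**Theorem 4.** *Let $\mathcal F$ be an $R$-emitter prior with an $(A,\varepsilon)$-stable $(N,\infty)$-protocol, and let $Q=20R/\varepsilon^2$. Suppose that*
$$N'\ge N+K/\varepsilon^2,\qquad B'\ge1260\,LR\ln Q.$$
*Then some fusion rule for the quantizer (3) satisfies $\mathbb E\|\hat f-f\|^2\le250A(\nu^2+\varepsilon^2)$ for every map $f$.*

*Proof.* **Codebooks.** In (2), discard zero terms and normalize $\max_kc_r(k)=1$. This forces $S_r\le\alpha$. Let $\zeta=\varepsilon e^{-\Lambda}/(4R)$ and
$$\mathcal Q=\{0\}\cup\{e^{-j\Lambda\varepsilon/4}:0\le j\le\lceil4\ln(1/\zeta)/(\Lambda\varepsilon)\rceil\}.$$
Since $\Lambda\ge1$, we have $|\mathcal Q|\le3+4(1+\ln(4R/\varepsilon))/\varepsilon\le Q$.

Round all $c_r(k)$ and $S_r(x)/\alpha$ down to $\mathcal Q$. Entrywise, the resulting tensor satisfies
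$$e^{-\Lambda\varepsilon/2}(\underline X-R\alpha\zeta)\le\underline X'\le\underline X,\qquad R\alpha\zeta\le a\varepsilon/4.$$
Each entry of (1) therefore changes by at most $\varepsilon$.

Each matrix of rounded spectra defines a codebook of at most $Q^R$ fibers, which we clip to $[0,1]^K$. There are at most $Q^{RK}$ codebooks. Every $g\in\mathcal F$ has all its fibers within $\varepsilon$ of a single codebook.

**Distance estimates.** Take $n=\lceil K/\varepsilon^2\rceil$ sensors with fibers $y_i=f(x_i)$, and condition on their locations. Put $q=B'/(210L)\ge6R\ln Q$. Summing over the bits of sensor $i$, define
$$\hat k_{i,\Delta}(v)=\frac L{B'}\sum_{b:\,\Delta_b=\Delta}2Y_b\phi_b(v).$$
By (4), its mean is $e^{-|y_i-v|^2/(2\Delta^2)}$. Each bit contributes a term of variance at most $4/L$ that is within $3$ of its mean. By Bernstein's inequality, $\hat k_{i,\Delta}(v)$ deviates by more than $1/5$ with probability at most $2e^{-q}$.

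Call sensor $i$ *bad* for a codebook if such a deviation occurs for some scale and some word of that codebook. This has probability at most $2LQ^Re^{-q}\le\varepsilon^2e^{-q/2}$, independently across sensors. Let $Z$ be the largest number of bad sensors over all codebooks. Then $\mathbb Ee^{qZ/2}\le Q^{RK}e^{n\varepsilon^2}$, so
$$\mathbb EZ\le\frac2q\big(RK\ln Q+n\varepsilon^2\big)\le n\varepsilon^2.$$

Let $D_i(v)$ be the smallest scale $\Delta\le1$ with $\hat k_{i,\Delta}(v)\ge2/5$, or $1$ if there is none. Note that $e^{-1/2}>3/5$ and $e^{-2}<1/5$. Hence, if sensor $i$ is not bad for a codebook containing $v$,
$$|y_i-v|/2\le D_i(v)\le\max\{2|y_i-v|,\varepsilon\}.$$

**Decoding.** Choose one codebook, and words $\hat y_1,\dots,\hat y_n$ in it, to minimize $\sum_iD_i(\hat y_i)^2$. Breaking ties by fixed orders on codebooks and words makes this a batch decoder.

For $g\in\mathcal F$, choose words $v_i$ from one codebook with $|v_i-g(x_i)|\le\varepsilon$. Then
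$$\sum_i|\hat y_i-y_i|^2\le4\sum_iD_i(v_i)^2+Z\le16\sum_i|y_i-v_i|^2+4n\varepsilon^2+5Z.$$
Take expectations and the infimum over $g$. By Lemma 1, the decoded map satisfies $\mathbb E\|u-f\|^2\le41\beta$.

Finally, evaluate $u$ at $N$ fresh sensors and run the full-precision protocol on it. This uses $n-1+N\le N'$ sensors in total. Lemma 3 with $\Delta=1$ bounds the error by $6A\cdot41\beta+4A\beta=250A\beta$. ∎

The quantizer of [1] sends at least one bit per frequency bin. In Theorem 4, the number of bits per sensor depends only on $R$ and the normalized accuracy $\varepsilon$. It does not depend on $K$, on the generator, or on any separation between the emitters' spectra.

## 5. CONCLUSION

We studied quantized SC with randomly placed noiseless sensors that do not know the prior. One quantizer competes with every stable tailored protocol. For a fixed, sufficiently large mismatch factor, the worst-case price is $\exp(\Theta(\sqrt{\log(1/\varepsilon)}))$, while for closed convex priors the overhead in total bits and error is polylogarithmic. Efficient fusion rules, random measurement noise, and the exact price for the deep prior of [1] remain open.

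## 6. REFERENCES

[1] S. Timilsina, S. Shrestha, and X. Fu, "Deep spectrum cartography using quantized measurements," in *Proc. IEEE ICASSP*, 2023.

[2] S. Timilsina, S. Shrestha, and X. Fu, "Quantized radio map estimation using tensor and deep generative models," arXiv:2303.01770, 2023.

[3] G. Zhang, X. Fu, J. Wang, X.-L. Zhao, and M. Hong, "Spectrum cartography via coupled block-term tensor decomposition," *IEEE Trans. Signal Process.*, vol. 68, 2020.

[4] S. Shrestha, X. Fu, and M. Hong, "Deep spectrum cartography: Completing radio map tensors using learned neural models," *IEEE Trans. Signal Process.*, vol. 70, 2022.

[5] L. Xu, R. Shrestha, and X. Fu, "Completing radio map tensors via factor diffusion posterior sampling," arXiv:2610.15980, 2026.

[6] A. Cohen, W. Dahmen, and R. DeVore, "Compressed sensing and best $k$-term approximation," *J. Amer. Math. Soc.*, vol. 22, 2009.

[7] D. Romero, S.-J. Kim, G. B. Giannakis, and R. López-Valcarce, "Learning power spectrum maps from quantized power measurements," *IEEE Trans. Signal Process.*, vol. 65, 2017.

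[8] P. T. Boufounos, "Universal rate-efficient scalar quantization," *IEEE Trans. Inf. Theory*, vol. 58, 2012.

[9] Y. Miao, "Universal refinement without interaction: Order-optimal 1-bit mean estimation," arXiv:2607.24358, 2026.

[10] I. Lau and J. Scarlett, "Non-adaptive 1-bit mean estimation: Minimax rates and the sample-interval tradeoff," arXiv:2609.08564, 2026.

[11] P. Mayekar, S. Jha, A. T. Suresh, and H. Tyagi, "Wyner-Ziv estimators for distributed mean estimation with side information and optimization," arXiv:2011.12160.

[12] A. Harbuzova, O. Ordentlich, and Y. Polyanskiy, "Price of metric universality in vector quantization is at most 0.11 bit," arXiv:2602.05790, 2026.

[13] M. Raginsky and S. Lazebnik, "Locality-sensitive binary codes from shift-invariant kernels," in *Proc. NeurIPS*, 2009.

[14] D. Haussler, N. Littlestone, and M. K. Warmuth, "Predicting {0,1}-functions on randomly drawn points," *Inf. Comput.*, vol. 115, 1994.

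[15] A. R. Barron, "Complexity regularization with application to artificial neural networks," in *Nonparametric Functional Estimation and Related Topics*. Kluwer, 1991.

[16] R. Impagliazzo, L. A. Levin, and M. Luby, "Pseudo-random generation from one-way functions," in *Proc. ACM STOC*, 1989.

[17] G. Lugosi and S. Mendelson, "Mean estimation and regression under heavy-tailed distributions: A survey," *Found. Comput. Math.*, vol. 19, 2019.
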